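# Behavior Identifies Feedback and Hebbian Learning Rules in Infinitely Wide Erf and Generic Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the learning rule of a deep network can be inferred by observing it learn is a basic question in theoretical neuroscience. We prove that, at infinite width and for a nonparametric class of rules, the output alone suffices. The class consists of smooth, sign-symmetric, activity-dependent three-factor rules that are affine in the top-down signal and may vary across layers and neurons. It contains gradient descent (GD), feedback alignment (FA), direct feedback alignment (DFA) and error modulated Hebbian learning. The activation is known, and is either erf or a Baire-generic odd sigmoid. For every depth and every nonzero feature learning strength, the exact outputs after all tasks of at most two training steps, with inputs of unrestricted dimension, determine the depth and the rule in every hidden layer. The only ambiguity is an explicit equivalence that preserves the law of the forward weights at every finite width. One step does not suffice, and the conclusion fails in the lazy limit. The proof shows that the response to input noise of a single adjustable strength determines the outcome of independent gain manipulations in all hidden layers.

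## 1 Introduction

Many rules have been proposed for how a deep circuit could learn without backpropagation (Lillicrap et al., 2016; Nøkland, 2016). Deciding between them is an inverse problem: the rule acts on synapses, while experiments mostly record activity or behavior.

Bordelon & Pehlevan (2023) treated the forward problem at infinite width. Given a rule, their dynamical mean field theory (DMFT) predicts the evolution of the outputs and feature kernels. They found that several rules coincide in the lazy limit but differ in the rich regime, and they named the recovery of rules from evolving representations as a long-term goal. Differences among a few candidates do not show that this goal is attainable. If the plasticity of each layer is an unknown function, a change in one layer might be compensated in another, or a heterogeneous Hebbian population might imitate top-down feedback.

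Here we rule out all such compensation within an infinite-dimensional class of rules, without observing any hidden neuron. The class is defined by the regularity, symmetry and activity assumptions of Section 2. The activation is erf or a generic odd sigmoid. Our contributions are as follows.

1. We classify the rules in this class by their infinite width behavior. Two rules agree on all tasks of at most two steps if and only if they generate the same law of weight trajectories on every task and at every width. We give the equivalence explicitly (Theorem 1).
2. We show that the function computed by a nondegenerate trained network determines its depth and the outcome of arbitrary layerwise gain manipulations. For erf networks it also determines the distribution of preactivations in every hidden layer below the last (Theorem 4).
3. We show that both feature learning and the second step are needed. Lazy behavior depends on only one function per layer (Proposition 3), and one step cannot reveal whether feedback weights follow the forward weights.

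These results concern exact identifiability. We do not bound the number or the precision of the measurements required.

### 1.1 Related Works

Lim et al. (2015) inferred a Hebbian rule in a recurrent model from firing rate distributions. Nayebi et al. (2020) trained classifiers to separate four rules using statistics of weights and activations. Cao et al. (2020) compared a parametric family of rules in linear networks, and Portes et al. (2022) proposed a test between supervised and reinforcement learning based on a brain-machine interface. Ashwood et al. (2020) and Mehta et al. (2024) fitted learning rules to behavioral data. On the negative side, Ramesh et al. (2023) found dissimilar plasticity rules with indistinguishable network dynamics. We know of no earlier theorem identifying nonparametric hidden layer rules of a deep nonlinear network from its outputs.

A separate literature recovers the weights of a finite network from its function (Fefferman, 1994; Rolnick & Kording, 2020; Vlačić & Bölcskei, 2021). It uses singularities contributed by individual neurons, whereas we have access only to population averages. The idea of separating layers by analytic continuation goes back to Fefferman. We apply it to the variance map of Poole et al. (2016). That added noise changes the effective shape of a nonlinearity is the classical dither principle (Zames & Shneydor, 1976).

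For the infinite width limit we use the Master Theorem of Yang (2020) and Yang & Hu (2021). Our one-step equations are a discrete time version of the DMFT of Bordelon & Pehlevan (2023), extended to our class.

## 2 Behavior of a Learning Rule

A *sigmoid* is a smooth odd function $\phi$ with $\phi'>0$ that is bounded together with each of its derivatives. We consider networks with $L\ge1$ hidden layers of width $N$,

$$h^1=W^0x,\qquad h^{\ell+1}=\frac1{\sqrt N}W^\ell\phi(h^\ell),\qquad f=\frac1{\gamma_0N}\,w\cdot\phi(h^L).\tag{1}$$

All weights start as independent standard Gaussians, and $\gamma_0>0$ is the feature learning strength. Inputs are finitely supported real sequences, and $W^0$ has as many columns as needed. The usual input normalization is absorbed into $x$.

A *task* is a finite sequence of finite batches. Each example has an input $x_\mu$, a label $y_\mu$ and a weight $\varepsilon_\mu>0$. With errors $\Delta_\mu=y_\mu-f(x_\mu)$, one step adds the increments

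$$\delta W^0=\sum_\mu\varepsilon_\mu e^1_\mu x_\mu^\top,\qquad \delta W^\ell=\frac1{\sqrt N}\sum_\mu\varepsilon_\mu e^{\ell+1}_\mu\phi(h^\ell_\mu)^\top,\qquad \delta w=\sum_\mu\varepsilon_\mu\Delta_\mu\phi(h^L_\mu).\tag{2}$$

This is the Euler scheme for the dynamics of Bordelon & Pehlevan (2023), where $\varepsilon_\mu$ is $\gamma_0$ times the step size and $e^\ell_\mu$ is the error times the pseudo-gradient. The rule specifies the signals

$$e^\ell_\mu=\alpha_\ell(h^\ell_\mu)\odot\frac{B^{\ell\top}e^{\ell+1}_\mu}{\sqrt N}+\kappa_\ell(h^\ell_\mu)\odot\frac{(W^\ell-W^\ell(0))^\top e^{\ell+1}_\mu}{\sqrt N}+\beta_\ell(h^\ell_\mu,\Delta_\mu,\omega^\ell).\tag{3}$$

Here $B^\ell=\rho_\ell W^\ell(0)+\sqrt{1-\rho_\ell^2}\,\hat W^\ell$, with $\rho_\ell\in[-1,1]$ and an independent standard Gaussian matrix $\hat W^\ell$. For $\ell=L$ the two fractions are replaced by $b\Delta_\mu$ and $(w-w(0))\Delta_\mu$, where $b=\rho_Lw(0)+\sqrt{1-\rho_L^2}\,\hat w$.

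Each neuron has its own fixed, independent standard Gaussian tag $\omega$, of any finite dimension. Thus $\beta_\ell$ is a random function of $(h,\Delta)$, drawn independently for each neuron. We make three assumptions throughout.

- **(R) Regularity.** The functions $\alpha_\ell,\kappa_\ell,\beta_\ell$ are smooth with polynomially bounded derivatives. The gates $\alpha_\ell,\kappa_\ell$ are bounded, and $|\beta_\ell|\le C(\Delta)(1+|h|+|\omega|)$.
- **(S) Sign symmetry.** The gates are even, and the random functions $\beta_\ell(h,\Delta)$ and $-\beta_\ell(-h,\Delta)$ have the same law.
- **(A) Activity dependence.** In each layer, $\alpha_\ell$ is nonconstant or $\beta_\ell$ depends on $h$ with positive probability.

Assumption (S) says that the rule respects the sign symmetry of a neuron with odd activation. Table 1 lists standard members of the class.

| Rule | $\rho_\ell$ | $\alpha_\ell$ | $\kappa_\ell$ | $\beta_\ell$ |
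|---|---|---|---|---|
| GD | $1$ | $\phi'$ | $\phi'$ | $0$ |
| $\rho$-FA | $\rho$ | $\phi'$ | $0$ | $0$ |
| Kolen & Pollack (1994), without decay | $0$ | $\phi'$ | $\phi'$ | $0$ |
| DFA | any | $0$ | $0$ | $\omega\,\phi'(h)\Delta$ |
| Hebb | any | $0$ | $0$ | $\Delta^2\phi(h)$ |

*Table 1: Examples of (3). Mixtures, surrogate derivatives and different rules in different layers are also allowed.*

After any task, $f(x)$ converges almost surely to a deterministic limit as $N\to\infty$ (App. A). The **behavior** of a rule is the map from the task and the test input $x$ to this limit.

## 3 Identifiability for Various Learning Rules

Write $a_\ell=\rho_\ell\alpha_\ell$. Let $\beta_L^+(h,\Delta)=\alpha_L(h)b\Delta+\beta_L(h,\Delta)$, where $b\sim\mathcal N(0,1)$ is independent of $\beta_L$. Tildes denote a second rule. Two rules are **equivalent** if they have the same depth and

- **(E1)** $a_\ell=\tilde a_\ell$ for all $\ell$;
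- **(E2)** for each $\ell<L$, $\tilde\alpha_\ell=\pm\alpha_\ell$, and $\beta_\ell,\tilde\beta_\ell$ have the same law;
- **(E3)** $\beta^+_L$ and $\tilde\beta^+_L$ have the same law;
- **(E4)** $\kappa_\ell=\tilde\kappa_\ell$ for all $\ell$.

The last hidden layer is special because random feedback from a scalar output is itself a broadcast of the error.

To state the condition on $\phi$, let $\xi\sim\mathcal N(0,1)$ and put

$$\lambda(q)=\mathbb E\,\phi'(\sqrt q\,\xi),\qquad V(q)=\mathbb E\,\phi(\sqrt q\,\xi)^2,\qquad q_1=q,\quad q_{\ell+1}=V(q_\ell).$$

Call $\phi$ *free* if the functions $\lambda^{(j)}(q_\ell)$ and $V^{(j+1)}(q_\ell)$ of $q>0$, for $j\ge0$ and $\ell\ge1$, are algebraically independent over $\mathbb R$. Call $\phi$ **admissible** if it is free or equal to erf.

**Theorem 1.** *Fix an admissible sigmoid and $\gamma_0>0$. For two rules satisfying (R), (S) and (A), on networks of possibly different depths, the following are equivalent.*

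1. *Their behaviors agree on all tasks of at most two steps.*
2. *The rules are equivalent.*
3. *For every width and every task, their trajectories $(W^0,\dots,W^{L-1},w)$ have the same law.*

*Their behaviors agree on all one-step tasks if and only if their depths agree and (E1)–(E3) hold.*

**Proposition 2.** *Under uniform convergence of the function and of each derivative, the free sigmoids form a dense $G_\delta$ subset of the sigmoids.*

The proofs are in App. D and App. B. We note three consequences.

- **Backpropagation cannot be imitated within the class.** A rule that behaves like GD for two steps at infinite width has the trajectory law of GD at every width. It therefore almost surely takes exact gradient steps throughout every task.
- **Heterogeneity is visible.** The scalar output determines the full distribution of the plasticity functions $\beta_\ell$ across the neurons of each layer $\ell<L$, and that of $\beta_L^+$.
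- **Large finite networks are distinguishable.** For any two inequivalent rules there is one task of at most two steps, and one test input, such that thresholding the output identifies the rule with probability tending to one as $N\to\infty$.

The proof uses only arbitrarily small weights $\varepsilon_\mu$. The experimenter therefore need not control the learning rate. The input $x=0$ causes no update, so with batch averaging a dense set of small weights can be realized by repeating examples and adding blank trials.

### 3.1 The Lazy Limit Hides Most of the Rule

**Proposition 3.** *Let $\varepsilon_\mu=\gamma_0\bar\varepsilon_\mu$ with $\bar\varepsilon_\mu$ fixed. As $\gamma_0\to0$, the behavior on each task converges to the iteration $f(x)\leftarrow f(x)+\sum_\mu\bar\varepsilon_\mu\Delta_\mu K(x,x_\mu)$ started at zero. The kernel $K$ depends on the rule only through $a_1,\dots,a_L$.*

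This extends the lazy kernel computation of Bordelon & Pehlevan (2023) and is proved in App. A.3. All $\beta_\ell$ and $\kappa_\ell$ disappear in this limit, and so does $\alpha_\ell$ when $\rho_\ell=0$.

### 3.2 Input Noise Reveals the Hidden Layers

Imagine an invasive experiment on a trained network: keep its weights, and replace the activation of layer $\ell$ by

$$\sigma_\ell(h)=\operatorname{erf}(g_\ell h),\qquad g\in\mathbb R^L.$$

We call $(x,g)$ a *probe*. Let $h^\ell(x;g)$ be the limiting preactivation of a neuron in layer $\ell$, and let $F(x;g)=\mathbb E[w\,\sigma_L(h^L(x;g))]$ be the output scaled by $\gamma_0$. The results of this experiment are already encoded in the unperturbed function.

**Theorem 4.** *Fix an admissible sigmoid and $\gamma_0>0$. Suppose two infinite width networks, each trained on some task by some rule in the class, compute the same function on all inputs. If $F\not\equiv0$, then they have the same depth $L$ and $F=\tilde F$. Moreover, $h^\ell(x;g)$ and $\tilde h^\ell(x;g)$ have the same law for every $\ell<L$ and every probe.*

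For $\phi=\operatorname{erf}$, the choice $g=(1,\dots,1)$ is the original network, so $f\not\equiv0$ suffices.

The mechanism is as follows (App. C). An input component in a direction unused during training acts as independent noise on each first layer neuron. If its variance is $q$, then near $x=0$ it produces noise of variance $q_\ell$ in layer $\ell$. The experimenter controls only the curve $q\mapsto(q_1,\dots,q_L)$. Admissibility forces the polynomial identities that hold along this curve to hold for erf neurons with arbitrary noise levels. For those neurons, noise is exactly a change of gain.

### 3.3 Two Steps of Feature Learning Reveal the Rule

After one step, a probe has preactivation

$$h^\ell=U^\ell+\sum_\mu\varepsilon_\mu\theta^\ell_\mu e^\ell_\mu,$$

where $U^\ell$ is Gaussian and the coefficients $\theta^\ell_\mu$ are deterministic. Mixed derivatives of its characteristic function in the weights give Fourier transforms of the conditional moments of the signals.

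Three difficulties remain, and App. D resolves them in turn. First, $\theta^\ell_\mu$ depends on the unknown feedback correlation in the layer below, which could be traded against the size of $e^\ell_\mu$. Varying the gains and the input norm excludes this. Second, the last hidden layer is seen only through the readout. An extra orthogonal example lets us divide out the readout's contribution. Third, $\kappa_\ell$ acts only after the weights have moved, so we need a second step.

## 4 Discussion

For the class (3), with erf or a generic sigmoid, infinite width behavior contains all the information about a rule that complete recordings of the forward weights would provide. The degeneracies of the lazy limit disappear at every positive $\gamma_0$.

Several questions remain open. Our argument uses exact outputs and analytic continuation, so it gives no stability estimate, and neural recordings may be far more efficient in practice. We use designed inputs of unbounded dimension and a fresh Gaussian initialization for each task. We do not cover gated linear networks, or rules that are nonlinear in the top-down signal. We also do not cover ReLU or tanh itself. The latter satisfies $V=1-\lambda$ and is not free, although arbitrarily small perturbations of it are.

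# Appendix

## A The Infinite Width Limit

### A.1 The Master Theorem

We use the following result (Yang, 2020; Yang & Hu, 2021). Consider a finite computation that starts from vectors with i.i.d. Gaussian entries. It may multiply by independent matrices $W/\sqrt N$, where $W$ has i.i.d. standard Gaussian entries, or by their transposes. It may also take coordinate averages, and apply coordinatewise maps that are pseudo-Lipschitz in the vector entries and in earlier scalars.

Then each vector is represented by a random variable, and every average converges almost surely to the corresponding expectation. Coordinatewise maps act on the representatives. The product $W\psi/\sqrt N$ is represented by

$$U[\psi]+\sum_j\mathbb E\Big[\frac{\partial\psi}{\partial Z[e_j]}\Big]e_j.\tag{4}$$

The sum runs over earlier products $W^\top e_j/\sqrt N$, whose Gaussian parts are $Z[e_j]$. The symmetric formula holds for transposes. The families $U[\cdot]$ and $Z[\cdot]$ are centered Gaussian, with $\mathbb E\,U[\psi]U[\psi']=\mathbb E\,\psi\psi'$ and likewise for $Z$. They are independent of each other, of the families of other matrices, and of the initial vectors.

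Expanding the weight increments in (2) puts training and testing in this form. We record three consequences.

**Smoothness.** Every limit is a smooth function of the weights $\varepsilon_\mu\in\mathbb R$, inputs, labels and gains. Indeed, it arises from finitely many Gaussian expectations of smooth functions with polynomially bounded derivatives. Such an expectation is smooth in its covariance by the identity $d\,\mathbb ET=\frac12\sum_{ij}\mathbb E[\partial_i\partial_jT]\,d\Sigma_{ij}$, which also holds at singular $\Sigma$.

**Tails.** By (R) and induction, all preactivations and signals grow at most linearly in finitely many Gaussians. They are therefore sub-Gaussian.

**Symmetry.** By (S), reversing the signs of all neurons in one layer preserves the law of training. Hence $h^\ell(x;g)$ is symmetric in law, and $\mathbb E[w\cos(kh^L)]=0$ for real $k$.

### A.2 Normal Form of a Trained Network

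Let $\mathbb R^D$ contain all training inputs, and let $x_\perp$ be the $(D+1)$st basis vector.

**Lemma 5.** *For each layer there is a jointly distributed pair of finite-dimensional sub-Gaussian vectors $(X^\ell,Y^\ell)$, and for $\ell<L$ a coordinate projection $\Pi_\ell$, with the following property. Test the trained network on $x+\sqrt q\,x_\perp$, where $x\in\mathbb R^D$, using smooth activations $\sigma_\ell$ that are bounded with all derivatives. Then*

$$h^\ell=m^\ell\cdot X^\ell+\sqrt{v^\ell}\,\xi,\qquad m^{\ell+1}=\mathbb E[Y^\ell\sigma_\ell(h^\ell)],\qquad v^{\ell+1}=\mathbb E\,\sigma_\ell(h^\ell)^2-|\Pi_\ell m^{\ell+1}|^2.\tag{5}$$

*Here $\xi$ is independent of $(X^\ell,Y^\ell)$, $m^1=x$, $v^1=q$, and $m^{L+1}$ is $\gamma_0$ times the output.*

*Proof.* Let $X^1$ represent a row of the trained $W^0$ restricted to $\mathbb R^D$, and let $Y^L=w$. Column $D+1$ of $W^0$ plays no part in training, which gives the first layer.

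For $\ell<L$ put $\psi=\sigma_\ell(h^\ell)$, and let $j$ index all examples in all steps. By (4),

$$h^{\ell+1}=U[\psi]+\sum_j\Big(\varepsilon_j\mathbb E[\phi(h_j^\ell)\psi]+\mathbb E\frac{\partial\psi}{\partial Z_j}\Big)e_j^{\ell+1},\qquad Z_j=Z[e_j^{\ell+1}].$$

Let $G$ be the second moment matrix of $(e_j^{\ell+1})_j$. This vector lies almost surely in the range of $G$. Gaussian integration by parts therefore lets us replace the derivative term by $\mathbb E[(G^+Z)_j\psi]$.

Let $(o_i)$ be an $L^2$-orthonormal basis of the span of the $\phi(h^\ell_j)$. Then $U[\psi]=\sum_i\mathbb E[o_i\psi]U[o_i]+\sqrt v\,\xi$, where $v=\mathbb E\psi^2-\sum_i\mathbb E[o_i\psi]^2$ and $\xi$ is independent of all training variables in layer $\ell+1$. Take $X^{\ell+1}=(U[o_i],\,e_j^{\ell+1})$ and $Y^\ell=(o_i,\ \varepsilon_j\phi(h_j^\ell)+(G^+Z)_j)$. ∎

We will use the Gaussian identities (Owen, 1956)

$$\mathbb E\operatorname{erf}(z+\sqrt\nu\,\xi)=\operatorname{erf}(gz),\qquad \operatorname{Var}\operatorname{erf}(z+\sqrt\nu\,\xi)=\frac4\pi\int_{\varpi(g)}^1\frac{e^{-g^2z^2(1+t^2)}}{1+t^2}\,dt,\tag{6}$$

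where $g=(1+2\nu)^{-1/2}$ and $\varpi(g)=g/\sqrt{2-g^2}$. To check them, write $\operatorname{erf}(z)=\mathbb E\operatorname{sign}(z+\xi'/\sqrt2)$. The variance is then a covariance of two signs, equal to $\frac2\pi\int_0^{1-g^2}e^{-2g^2z^2/(1+r)}(1-r^2)^{-1/2}dr$. Substitute $r=(1-t^2)/(1+t^2)$.

For probes, $m^\ell$ and $v^\ell$ are **real analytic** in $(x,g)$. To see this, integrate out $\xi$ in (5) using (6). For complex parameters sufficiently near real ones, the remaining integrands are holomorphic and bounded by $C(1+|Y^\ell|)e^{\delta|X^\ell|^2}$, with $\delta$ as small as desired. This bound is integrable, so induction applies. In particular, $F$ and all moments of $h^\ell$ are real analytic.

### A.3 One Step

The initial preactivations $u^\ell_\mu$ are centered Gaussian with covariances $C^1_{\mu\nu}=x_\mu\cdot x_\nu$ and $C^{\ell+1}_{\mu\nu}=\mathbb E\,\phi(u^\ell_\mu)\phi(u^\ell_\nu)$. Linearly independent inputs give $C^\ell\succ0$, because projection onto linear functions of $u^\ell$ gives $C^{\ell+1}\succeq\Lambda C^\ell\Lambda$ with $\Lambda=\operatorname{diag}\lambda(C^\ell_{\mu\mu})$. Orthogonal inputs give independent $u^\ell_\mu$, because $\phi$ is odd.

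The initial output is zero, so $\Delta_\mu=y_\mu$. Put $e^{L+1}_\mu=y_\mu$ and $J^{L+1}=0$. The transposed form of (4) gives $e^\ell_\mu=\mathsf e^\ell(u^\ell_\mu,x_\mu,y_\mu)$ for the random field

$$\mathsf e^\ell(h,x,y)=\alpha_\ell(h)\zeta^\ell(x,y)+a_\ell(h)J^{\ell+1}(x,y)\phi(h)+\beta_\ell(h,y,\omega).\tag{7}$$

Here $\zeta^\ell$ is centered Gaussian with covariance $G^{\ell+1}_{\mu\nu}=\mathbb E\,e_\mu^{\ell+1}e_\nu^{\ell+1}$, and $J^\ell(x_\mu,y_\mu)=\mathbb E\,\partial_h\mathsf e^\ell(u^\ell_\mu,x_\mu,y_\mu)$. The field $\zeta^\ell$, the tag $\omega$ and the forward Gaussians are independent. The top field is $\mathsf e^L=\beta_L^+$.

For a test pass after the step, (4) gives

$$h^\ell=U^\ell+\sum_\mu\varepsilon_\mu\theta^\ell_\mu e^\ell_\mu,\qquad \theta_\mu^{\ell+1}=c_\mu^{\ell+1}+\theta_\mu^\ell\,\mathbb E[\sigma_\ell'(h^\ell)a_\ell(u_\mu^\ell)].\tag{8}$$

The variable $U^\ell$ is jointly Gaussian with $u^\ell$. Its variance $Q^\ell$ and its covariances $c^\ell_\mu$ with $u^\ell_\mu$ satisfy

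$$Q^{\ell+1}=\mathbb E\,\sigma_\ell(h^\ell)^2,\qquad c^{\ell+1}_\mu=\mathbb E[\sigma_\ell(h^\ell)\phi(u^\ell_\mu)],\qquad Q^1=|x|^2,\quad c^1_\mu=\theta^1_\mu=x\cdot x_\mu.\tag{9}$$

Integration by parts in $w(0)$ gives, for smooth $T$ with bounded derivatives,

$$\mathbb E[wT(h^L)]=\sum_\nu\varepsilon_\nu y_\nu\,\mathbb E\big[\phi(u_\nu^L)T(h^L)+\theta_\nu^La_L(u^L_\nu)T'(h^L)\big].\tag{10}$$

In particular, $F=\sum_\nu\varepsilon_\nu y_\nu\theta^{L+1}_\nu$.

*Proof of Proposition 3.* Regard all past errors as free parameters. Then $\gamma_0f(x)$ is a smooth function of $(\varepsilon,\Delta)$ that does not involve $\gamma_0$ and vanishes at $\varepsilon=0$. Its derivative in $\varepsilon_\mu$ there is a one-step quantity. By (10) it equals $\Delta_\mu K(x,x_\mu)$, where $K=\theta_\mu^{L+1}$ is evaluated at $\varepsilon=0$ with $\sigma_\ell=\phi$. By (8), $K$ involves only the $a_\ell$. Taylor's theorem and induction on the steps finish the proof. ∎

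## B Generic Sigmoids Are Free

The sigmoids form a convex $G_\delta$ subset of a Fréchet space, and hence a Baire space. It suffices to show that any finite list of distinct monomials $P_1,\dots,P_M$ in the quantities $\lambda^{(j)}(q_\ell),V^{(j+1)}(q_\ell)$ is linearly independent on an open dense set of sigmoids. Suppose the list involves layers $\ell\le L$ and derivatives of order at most $m$.

Independence means that $\det[P_i(q^{(k)})]\ne0$ for some starting points $q^{(1)},\dots,q^{(M)}$. This is an open condition. If one sigmoid $\phi_*$ satisfies it, then it is also dense, because the determinant is analytic along the segment from any sigmoid to $\phi_*$.

To construct $\phi_*$, start from tanh. Here $V$ is increasing and $V(q)<q$. Distinct starting points in $(V(1),1]$ therefore give $ML$ distinct orbit points $p$. Perturb tanh by odd smooth functions of compact support, and consider the list

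$$\big(\lambda^{(j)}(p),\,V^{(j)}(p)\big)_{0\le j\le m,\ p}.$$

We claim that its differential is surjective. Otherwise, writing $\lambda(p)=p^{-1}\mathbb E[u\phi(u)]$ with $u\sim\mathcal N(0,p)$, we obtain an identity

$$hA(h)+\tanh(h)B(h)=0.$$

Here $A,B$ have the form $\sum_pR_p(h^2)e^{-h^2/2p}$ with polynomials $R_p$, and they are not both zero. The entire function $B$ must vanish at every pole of tanh. But a nonzero $B$ has no zeros far along the imaginary axis, where its term with the smallest $p$ dominates. Thus $B=0$ and then $A=0$, a contradiction.

By the submersion theorem, small perturbations in a finite-dimensional subspace can keep all values $V(p)$ fixed while the other entries fill an open set. These perturbations are sigmoids with the same orbit points. The determinant is a nonzero polynomial in the free entries, so it is nonzero for one of them. This proves Proposition 2. ∎

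## C Proof of Theorem 4

Choose $D$ so that $\mathbb R^D$ contains the training inputs of both networks and $F\not\equiv0$ on $\mathbb R^D\times\mathbb R^L$. By analyticity, $F(x;\cdot)\not\equiv0$ for a dense set of $x\in\mathbb R^D$. By continuity it suffices to treat these $x$. Fix one.

### C.1 Making the Noise Levels Independent

Run (5) with activation $\phi$, $m^1=sx$ and $v^1=q_1$. Allow arbitrary $q_1,\dots,q_L>0$ by adding $q_{\ell+1}-V(q_\ell)$ to the formula for $v^{\ell+1}$. Call the resulting output $\hat F$. It is defined for small $s$, and $m^\ell=0$, $v^\ell=q_\ell$ at $s=0$. On the curve $q_{\ell+1}=V(q_\ell)$ it equals $\gamma_0f(sx+\sqrt{q_1}\,x_\perp)$.

Both $\mathbb E\,\phi(z+\sqrt v\,\xi)$ and $\mathbb E\,\phi(z+\sqrt v\,\xi)^2$ satisfy $\partial_v=\frac12\partial_z^2$. At $(z,v)=(0,q_\ell)$, each partial derivative of the first is zero or a universal multiple of some $\lambda^{(j)}(q_\ell)$. Each derivative of positive order of the second is zero or a universal multiple of some $V^{(j+1)}(q_\ell)$. The chain rule gives

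$$\partial_s^n\hat F\big|_{s=0}=P_n\big(\lambda^{(j)}(q_\ell),V^{(j+1)}(q_\ell)\big).$$

The polynomial $P_n$ depends only on $x$ and the data $(X^\ell,Y^\ell,\Pi_\ell)$. With these data fixed, the same polynomial applies to every sigmoid used at test time. By hypothesis, $P_n-\tilde P_n$ vanishes along the curve.

**Claim.** *When evaluated on the functions $\lambda,V$ of erf, $P_n-\tilde P_n$ vanishes for all positive $q_1,q_2,\dots$.*

If $\phi$ is free, the polynomial is zero and the claim follows. If $\phi=\operatorname{erf}$, then

$$\lambda(q)=\frac2{\sqrt{\pi(1+2q)}},\qquad V(q)=\frac2\pi\arcsin\frac{2q}{1+2q},\qquad V'(q)=\frac4{\pi(1+2q)\sqrt{1+4q}}.$$

So $P_n-\tilde P_n$ is an algebraic, real analytic function on the positive orthant. If it were nonzero, it would satisfy a polynomial equation whose constant term is a nonzero polynomial in the $q_\ell$. That polynomial would vanish on the curve. It remains to show that no nonzero polynomial $R(q_1,\dots,q_m)$ does so.

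The inverse of $V$ is

$$I(v)=\frac{\sin(\pi v/2)}{2-2\sin(\pi v/2)},$$

which is meromorphic with period 4. Any finitely many of its iterates are holomorphic off a closed countable set, whose complement is connected. Vanishing on the curve therefore gives $R(I^{\circ(m-1)}(v),\dots,I(v),v)=0$ throughout that complement.

Replacing $v$ by $v+4k$, $k\in\mathbb Z$, changes only the last argument. Thus every coefficient of $R$, viewed as a polynomial in its last variable, vanishes on the curve. Induction on $m$ gives $R=0$, proving the claim.

From now on, $\hat F$ and $V$ refer to erf at test time. We have shown that the two networks have the same Taylor series of $\hat F$ in $s$, for all positive noise levels.

### C.2 Noise Is a Change of Gain

Define

$$\mathcal V_\ell(s,g)=\frac4\pi\,\mathbb E\int_{\varpi(g_\ell)}^1\frac{\exp\big(-(1+t^2)g_\ell^2\,h^\ell(sx;g)^2\big)}{1+t^2}\,dt.$$

It depends only on $s,g_1,\dots,g_\ell$ and is analytic near the origin. Set recursively

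$$\nu_1=q_1,\qquad g_\ell=(1+2\nu_\ell)^{-1/2},\qquad \nu_{\ell+1}=q_{\ell+1}-V(q_\ell)+\mathcal V_\ell(s,g).$$

By (5), (6) and induction, the recursion for $\hat F$ has the same $m^\ell$ as the probe $(sx,g)$, and its $v^\ell$ is larger by $\nu_\ell$. Hence $\hat F=F(sx;g)$.

Put $p_\ell=(1+2q_\ell)^{-1/2}$, so that $V(q_\ell)=1-\frac4\pi\arctan\varpi(p_\ell)$. Then

$$g_1=p_1,\qquad g_{\ell+1}=p_{\ell+1}\big(1+2p_{\ell+1}^2[\mathcal V_\ell(s,g)-V(q_\ell)]\big)^{-1/2}.$$

Thus $(s,p)\mapsto(s,g)$ extends to an analytic change of coordinates near the origin, and $\hat F$ extends analytically in $(s,p)$. By C.1, the two networks give the same germ $\hat F$, and this germ is nonzero.

The function $F$ is odd in each gain, so $\hat F$ is divisible by $p_L$ and depends on no later variable. The same holds for the second network. Hence $L=\tilde L$. Eliminating $p$ gives the power series identity

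$$F(sx;g)=\tilde F(sx;\tilde g),\qquad \tilde g_1=g_1,\quad \tilde g_{\ell+1}=g_{\ell+1}(1+2g_{\ell+1}^2\delta_\ell)^{-1/2},\tag{11}$$

where $\delta_\ell=\tilde{\mathcal V}_\ell(s,\tilde g)-\mathcal V_\ell(s,g)$ depends only on $s,g_1,\dots,g_\ell$.

### C.3 Parity Removes the Change of Coordinates

Let $\ell<L$, and suppose $\tilde g_j=g_j$ for $j\le\ell$. Each $\tilde g_j$ equals $g_j+O(g_j^3)$ and involves no later gain. We may therefore take the coefficient of the lowest power of $g_L$ on both sides of (11), then that of $g_{L-1}$, and so on down to $g_{\ell+2}$. This leaves

$$F_*(s,g_1,\dots,g_\ell,g_{\ell+1})=\tilde F_*(s,g_1,\dots,g_\ell,\tilde g_{\ell+1}),$$

where $F_*$ and $\tilde F_*$ are nonzero and odd in each gain.

Write $F_*=Ag_{\ell+1}^n+Bg_{\ell+1}^{n+2}+\cdots$ with $A\ne0$ and $n\ge1$, and likewise for $\tilde F_*$. Since $\tilde g_{\ell+1}=g_{\ell+1}-\delta_\ell g_{\ell+1}^3+\cdots$, we get

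$$A=\tilde A,\qquad B=\tilde B-n\delta_\ell A.$$

The series $A,B,\tilde B$ are odd in $g_\ell$. Power series have no zero divisors, so $\delta_\ell$ is even in $g_\ell$.

On the other hand, put $H_k=\mathbb E\,h^\ell(sx;g)^{2k}$, which does not depend on $g_\ell$. Then

$$\delta_\ell=\frac4\pi\sum_{k\ge1}\frac{(-1)^k}{k!}(\tilde H_k-H_k)\,g_\ell^{2k}\int_{\varpi(g_\ell)}^1(1+t^2)^{k-1}dt.$$

If $k$ were the least index with $\tilde H_k\ne H_k$, the coefficient of $g_\ell^{2k+1}$ would be nonzero, because $\varpi'(0)\ne0$. This contradicts evenness. So all $H_k$ agree, $\delta_\ell=0$ and $\tilde g_{\ell+1}=g_{\ell+1}$.

By induction, $F=\tilde F$ near the origin, and the even moments agree there for all $\ell<L$. Analyticity extends these identities to all $s$ and $g$. A symmetric sub-Gaussian law is determined by its even moments. ∎

## D Proof of Theorem 1

### D.1 Equivalent Rules Have the Same Trajectories

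For $\ell<L$, (E1) and (E2) show that $\rho_\ell\alpha_\ell$ agrees and that $\sqrt{1-\rho_\ell^2}\,\alpha_\ell$ agrees up to a sign. The sign can be absorbed into $\hat W^\ell$.

In layer $L$, the signal is $\beta_L^+(h,\Delta)+\kappa_L(h)(w-w(0))\Delta$. For any finite linear combination $\mathcal L$ of point evaluations,

$$\mathbb E\,e^{isw(0)+i\mathcal L\beta_L^+}=e^{-s^2/2-s\mathcal L(a_L(h)\Delta)}\;\mathbb E\,e^{i\mathcal L\beta_L^+}.$$

Hence (E1) and (E3) determine the joint law of $(w(0),\beta_L^+)$ at each neuron. Under (E4) the two runs can therefore be coupled to coincide. Without (E4), their first steps still coincide.

This proves $2\Rightarrow3$ and the "if" part of the one-step statement. Clearly $3\Rightarrow1$. For the converses, D.2–D.5 use only one-step tasks, and D.6 uses two steps.

### D.2 Preliminaries

**Lemma 6.** *For $\ell\le L$, the kernel $G^\ell$ is not a function of the labels alone. In particular, it is not zero.*

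*Proof.* We induct downward, noting that $G^{L+1}_{\mu\nu}=y_\mu y_\nu$ is not zero. If the claim failed at $\ell$, the signals for $(x,y)$ and $(0,y)$ would have zero mean square difference. For $x\ne0$, the preactivation has full support and is independent of the field. Thus $\mathsf e^\ell(h,x,y)=\mathsf e^\ell(0,0,y)$ almost surely, for every $h$.

The centered Gaussian part of this identity is independent of the rest, so it vanishes separately:

$$\alpha_\ell(h)\zeta^\ell(x,y)=\alpha_\ell(0)\zeta^\ell(0,y).$$

Since $G^{\ell+1}\not\equiv0$, the gate $\alpha_\ell$ is constant. If $\ell<L$, the induction hypothesis forces this constant to be zero. If $\ell=L$, then $J^{L+1}=0$. In either case (7) gives $\beta_\ell(h,y)=\beta_\ell(0,y)$, contradicting (A). ∎

Let $\bar c^\ell_\mu$ and $\bar\theta^\ell_\mu$ denote the values of (8)–(9) at $\varepsilon=0$. They are analytic in the probe, by the argument of A.2, and depend on $x$ only through $|x|$ and $x\cdot x_\mu$. For positive gains and fixed $|x|$, $\bar c^\ell_\mu$ is a strictly increasing function of $x\cdot x_\mu$ that vanishes at zero. This follows from $\partial\bar c^{\ell+1}/\partial\bar c^\ell=\mathbb E[\sigma_\ell'\phi']>0$.

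Define the bounded even function

$$r_q(h)=q^{-1}e^{h^2/2q}\int_h^\infty\phi(s)e^{-s^2/2q}ds,\qquad\text{so that}\quad hr_q-qr_q'=\phi.$$

Integration by parts turns (8) into

$$\bar\theta^{\ell+1}=\mathbb E\big[\sigma_\ell'(U^\ell)\big(\bar c^\ell r_q(u^\ell)+\bar\theta^\ell a_\ell(u^\ell)\big)\big],\qquad q=\operatorname{Var}u^\ell.\tag{12}$$

*The functions $r_q$, $q>0$, are linearly independent.* Indeed, in the variable $v=h^2$ they satisfy $(1-2q\partial_v)r_q=\phi(\sqrt v)/\sqrt v$. Applying $\prod_i(1-2q_i\partial_v)$ to a nontrivial relation among the $r_{q_i}$ shows that $\phi(\sqrt v)/\sqrt v$ solves a nontrivial homogeneous linear ODE with constant coefficients. A solution of such an ODE that tends to zero decays exponentially. This function is instead asymptotic to $\phi(\infty)v^{-1/2}$.

Call an example *regular* if $x_\mu\ne0$, $y_\mu\ne0$, and, in every layer of each network, $r_q$ is not a multiple of that layer's $a_\ell$. Since $V$ is strictly increasing, the last condition excludes only finitely many norms $|x_\mu|$.

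**Lemma 7.** *(a) For a regular example, $\bar\theta^\ell$ is not identically zero in the probe, for any $\ell\le L+1$.*

*(b) Suppose $a_j=\tilde a_j$ for $j<\ell$. Suppose also that, for regular examples of infinitely many norms, the two rules have proportional $\bar\theta^{\ell+1}$ as functions of the probe. Then $a_\ell=\tilde a_\ell$.*

*Proof.* Let $P$ be bounded, continuous and even, and let $\bar c^\ell\ne0$. If $\mathbb E[\sigma_\ell'(U^\ell)P(u^\ell)]=0$ for all $g_\ell$, then $\mathbb E[(U^\ell)^nP(u^\ell)]=0$ for all even $n$, and by parity for all odd $n$. Thus $\mathbb E[e^{ikU^\ell}P(u^\ell)]=0$ for all $k$, and Fourier uniqueness gives $P=0$.

Note that $U^\ell,\bar c^\ell,\bar\theta^\ell$ do not depend on $g_\ell$. By (12), $\bar\theta^{\ell+1}\equiv0$ would make $r_q$ a multiple of $a_\ell$. Together with $\bar\theta^1=x\cdot x_\mu$, this proves (a).

For (b), suppose the second rule's $\bar\theta^{\ell+1}$ is $s$ times the first. The same argument gives

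$$(1-s)\bar c^\ell r_q+\bar\theta^\ell(\tilde a_\ell-sa_\ell)=0.$$

If $s\ne1$, then $r_q\in\operatorname{span}(a_\ell,\tilde a_\ell)$, which holds for at most two $q$. So $s=1$ for some regular example, and (a) gives $a_\ell=\tilde a_\ell$. ∎

Now fix the examples of a task, all regular, and suppose the behaviors agree for all weights. At $\varepsilon=0$ we have $\partial F/\partial\varepsilon_\mu=y_\mu\bar\theta_\mu^{L+1}$, which is nonzero for some probe. So $F\not\equiv0$ for a dense set of small positive weights. Theorem 4 shows that the depths agree. Together with continuity, it also shows that for all small positive weights, all probes and all real $k$, the two rules have the same

$$\chi^\ell=\mathbb E\,e^{ikh^\ell}\quad(\ell<L),\qquad\Xi=\mathbb E[w\,e^{ikh^L}].\tag{13}$$

For $\Xi$, note that the Taylor series of $F$ in $g_L$ gives all moments $\mathbb E[w(h^L)^{2n+1}]$, and that the cosine part vanishes by symmetry.

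We prove the following statement by induction on $\ell=1,\dots,L$.

**(I$_\ell$)** *$a_j=\tilde a_j$ for $j<\ell$, and the fields $\mathsf e^j,\tilde{\mathsf e}^j$ have the same law for $j\le\ell$.*

Assume (I$_{\ell-1}$), which is vacuous for $\ell=1$. By (8)–(9), $Q^\ell$ and $c^\ell$ agree for all weights. We drop the layer index. For linearly independent inputs, $U$ is $c^\top C^{-1}u$ plus an independent Gaussian. After cancelling a common positive factor in (13), we may replace $e^{ikU}$ by $e^{it\cdot u}$, where $t=kC^{-1}c$. Write $\bar t$ for its value at $\varepsilon=0$.

### D.3 Feedback Correlations

For $\ell\ge2$ we first show that $a_{\ell-1}=\tilde a_{\ell-1}$. Use a single regular example with $\mathbb E\,e^2>0$. By Lemma 6 and continuity, such examples exist with infinitely many norms. Let $n\in\{1,2\}$ be least such that $M(u)=\mathbb E[e^n\mid u]$ or $\tilde M(u)=\mathbb E[\tilde e^{\,n}\mid u]$ is nonzero.

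If $\ell<L$, divide $\chi^\ell-\tilde\chi^\ell$ by $\varepsilon^n$ and let $\varepsilon\to0$. The lower order terms in the expansion of $e^{ik\varepsilon\theta e}$ cancel exactly, leaving

$$\bar\theta^{\,n}\,\mathbb E[M(u)e^{i\bar tu}]=\bar{\tilde\theta}^{\,n}\,\mathbb E[\tilde M(u)e^{i\bar tu}].$$

Varying $k$ gives $\bar\theta^{\,n}M=\bar{\tilde\theta}^{\,n}\tilde M$ on the dense set of probes with $\bar c\ne0$. By Lemma 7(a) and analyticity, $\bar\theta$ and $\bar{\tilde\theta}$ are proportional.

If $\ell=L$, equation (10) shows that the coefficient of $\varepsilon$ in $\Xi$ is

$$A=y\,\mathbb E\big[(\phi(u)+ik\bar\theta a_L(u))e^{i\bar tu}\big]=iky\,\mathbb E\big[(\bar c\,r_q(u)+\bar\theta a_L(u))e^{i\bar tu}\big].\tag{14}$$

Hence $\bar\theta a_L=\bar{\tilde\theta}\tilde a_L$. This gives proportionality unless $a_L=\tilde a_L=0$. In that case $\Xi=\varepsilon y\,\mathbb E[\phi(u)e^{ikh}]$, and the preceding argument applies with $\phi M$ in place of $M$.

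Lemma 7(b) now gives $a_{\ell-1}=\tilde a_{\ell-1}$. By (8), the coefficients $\theta^\ell_\mu$ agree for all weights, as they trivially do for $\ell=1$. When $\ell=L$, equation (14) then also gives $a_L=\tilde a_L$.

### D.4 The Law of the Signals

Consider the mixed moments

$$M_n(h_1,\dots,h_n)=\mathbb E\prod_{\mu=1}^n\mathsf e^\ell(h_\mu,x_\mu,y_\mu).$$

They are continuous in all arguments, including the examples. They determine the finite-dimensional laws of the field, which are sub-Gaussian. We show that they agree by induction on $n$.

**Case $\ell<L$.** Take $n$ regular examples with linearly independent inputs. Apply $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_n}$ to $\chi^\ell-\tilde\chi^\ell$ at zero. Each signal $e_\mu$ comes with a factor $\varepsilon_\mu$, so it appears at most once in each term. Terms with fewer than $n$ signals cancel by induction. For $k\ne0$ we obtain

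$$\Big(\prod_\mu\bar\theta_\mu\Big)\,\mathbb E\big[(M_n-\tilde M_n)(u)\,e^{i\bar t\cdot u}\big]=0.$$

The product is nonzero on a dense set of probes, so the expectation always vanishes. Fix positive gains and $|x|=1$. The overlaps $x\cdot x_\mu$ can vary independently near zero, so $\bar t$ ranges over an open set. The expectation is entire in $\bar t$, and therefore $M_n=\tilde M_n$. Continuity extends this to arbitrary examples, including repeated ones.

**Case $\ell=L$.** Here $M_n$ does not depend on the inputs. Take $n+1$ regular examples, indexed by $0,\dots,n$, with orthogonal inputs of equal norm. Their $u_\mu$ are i.i.d.

Fix $|x|=1$ and positive gains for which $\bar\theta$ is not identically zero as a function of the overlap. Choose an open interval $\mathcal I$ of positive overlaps on which $\bar\theta\ne0$. Take it close enough to zero that any $n+1$ overlaps in $\mathcal I$ are realized by a unit vector $x$. The pairs $\pi_\mu=(x\cdot x_\mu,y_\mu)$ then vary independently over $\mathcal I\times(\mathbb R\setminus\{0\})$.

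By regularity and (14), we can fix $k\ne0$ and a pair $\pi_*$ with $A(\pi_*)\ne0$. Define the symmetric function

$$S(\pi_1,\dots,\pi_n)=\Big(\prod_{\mu=1}^nik\bar\theta_\mu\Big)\,\mathbb E\big[(M_n-\tilde M_n)(u)\,e^{i\bar t\cdot u}\big].$$

By (10) and the induction on $n$, the coefficient of $\varepsilon_0\cdots\varepsilon_n$ in $\Xi-\tilde\Xi$ gives

$$\sum_{\nu=0}^nA(\pi_\nu)\,S\big((\pi_\mu)_{\mu\ne\nu}\big)=0.$$

Setting every pair equal to $\pi_*$ gives $S(\pi_*,\dots,\pi_*)=0$. Suppose $S$ vanishes whenever fewer than $j\le n$ of its arguments differ from $\pi_*$. Use $j$ arbitrary pairs and $n+1-j$ copies of $\pi_*$. The identity becomes

$$(n+1-j)A(\pi_*)S(\pi_1,\dots,\pi_j,\pi_*,\dots,\pi_*)=0.$$

Thus $S\equiv0$. Again an entire Fourier transform vanishes on an open set, so $M_n=\tilde M_n$ for nonzero labels, and by continuity for all labels.

This proves (I$_\ell$) for every $\ell$. In particular, (E1) and (E3) hold.

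### D.5 Separating Feedback from Broadcast

Let $\ell<L$. The law of $\mathsf e^{\ell+1}$ determines $G^{\ell+1}$ and $J^{\ell+1}$. Subtracting the common middle term of (7), we find that $\alpha_\ell(h)\zeta^\ell(x,y)+\beta_\ell(h,y)$ has the same law under both rules. Comparing second moments shows that

$$\big[\alpha_\ell(h)\alpha_\ell(h')-\tilde\alpha_\ell(h)\tilde\alpha_\ell(h')\big]\,G^{\ell+1}(x,y;x',y')$$

does not depend on $x,x'$. By Lemma 6 the bracket vanishes, so $\tilde\alpha_\ell=\pm\alpha_\ell$. The Gaussian summands therefore have the same law. Dividing by their nonvanishing characteristic functions shows that $\beta_\ell$ and $\tilde\beta_\ell$ have the same law. This proves (E2) and completes the one-step statement.

### D.6 The Second Step

By D.1, we may replace the second rule by an equivalent one with the same $\rho_\ell,\alpha_\ell,\beta_\ell$ as the first. It remains to show that $d_\ell=\kappa_\ell-\tilde\kappa_\ell$ vanishes.

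Run both rules with the same randomness. The first batch is a single example with index $0$, and the second batch has indices $\mu\ge1$. All examples are regular, with linearly independent inputs. The two networks coincide after the first step.

Subtracting (3) for the two rules gives $e^\ell_\mu-\tilde e^\ell_\mu=\varepsilon_0\eta^\ell_\mu$ exactly at finite width, where $\eta^{L+1}_\mu=0$ and

$$\eta^\ell_\mu=\alpha_\ell(h^\ell_\mu)\odot\frac{B^{\ell\top}\eta_\mu^{\ell+1}}{\sqrt N}+\Big[d_\ell(h^\ell_\mu)\langle e_0^{\ell+1},e_\mu^{\ell+1}\rangle+\varepsilon_0\tilde\kappa_\ell(h^\ell_\mu)\langle e_0^{\ell+1},\eta_\mu^{\ell+1}\rangle\Big]\odot\phi(h_0^\ell).$$

Angle brackets denote the inner product divided by $N$. For $\ell=L$, the first term is absent and $\langle e_0^{L+1},e_\mu^{L+1}\rangle=\Delta_0\Delta_\mu$.

Consider an auxiliary network whose second update uses $\varepsilon_\mu\tilde e_\mu+\tau_\mu\eta_\mu$ in place of $\varepsilon_\mu e_\mu$. By A.1, each quantity in (13) is a smooth function $O(\varepsilon_0,\varepsilon,\tau)$ for this network. The two rules correspond to $\tau=\varepsilon_0\varepsilon$ and $\tau=0$. Differentiating their agreement at $\varepsilon_0=0$ gives, for small positive $\varepsilon$,

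$$\sum_{\mu\ge1}\varepsilon_\mu\,\partial_{\tau_\mu}O(0,\varepsilon,0)=0.\tag{15}$$

Now set $\varepsilon_0=0$. By the transposed form of (4), $\eta^\ell_\mu=\alpha_\ell(u_\mu)\zeta'_\mu+\bar\eta^\ell_\mu(u_0,u_\mu)$. Here $\zeta'_\mu$ is centered Gaussian and independent of the forward Gaussians, and

$$\bar\eta^\ell_\mu=d_\ell(u_\mu)\phi(u_0)\,G^{\ell+1}_{0\mu}+a_\ell(u_\mu)\sum_{j\in\{0,\mu\}}\mathbb E\Big[\frac{\partial\bar\eta^{\ell+1}_\mu}{\partial u_j^{\ell+1}}\Big]\phi(u_j).\tag{16}$$

At the top, $\eta^L_\mu=\bar\eta^L_\mu=y_0y_\mu d_L(u_\mu)\phi(u_0)$.

The signals $\eta$ pass backward through the same matrices and gates as $e$. Formula (4) therefore gives

$$h^\ell=U^\ell+\sum_{\mu\ge1}\theta_\mu^\ell(\varepsilon_\mu e^\ell_\mu+\tau_\mu\eta^\ell_\mu),$$

with the recursions for $\theta,Q,c$ unchanged. The recursion for $c$ also applies to the index $0$. Equation (10) is unchanged as well, because $\eta^L$ does not involve $w(0)$.

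**Layers below the last.** We show by upward induction that $\bar\eta^\ell_\mu=0$ for $\ell<L$. Suppose this holds below layer $\ell$. Then the $\tau_\mu$-derivatives of $Q^\ell,c^\ell,\theta^\ell$ vanish at the origin. Indeed, each is a combination of the same derivatives in the preceding layer and of expectations of $\eta^{\ell-1}_\mu$ times functions of forward Gaussians.

The coefficient of $\varepsilon_\mu$ in (15), with $O=\chi^\ell$, is consequently

$$ik\bar\theta^\ell_\mu\,\mathbb E\big[\bar\eta^\ell_\mu(u_0,u_\mu)e^{ikU^\ell}\big]=0.$$

Varying the probe as in D.4 gives $\bar\eta^\ell_\mu=0$. The induction also shows that the $\tau$-derivatives of $Q^L,c^L,\theta^L$ vanish at the origin.

**The last layer.** Take orthogonal $x_0,x_1,x_2$ of the same regular norm, with all labels equal to one. Choose a probe with equal overlaps on the three inputs and with $\bar c^L,\bar\theta^L\ne0$. By (10) and independence of $u_0,u_1,u_2$, the coefficient of $\varepsilon_1\varepsilon_2$ in (15), with $O=\Xi$, is a positive multiple of

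$$2ik\bar\theta\cdot A\cdot\mathbb E[\phi(u)e^{i\bar tu}]\cdot\mathbb E[d_L(u)e^{i\bar tu}],\qquad\bar t=k\bar c/q,$$

with $A$ as in (14). Each factor is entire in $k$, and the first three are not identically zero. The last must vanish identically, so $d_L=0$ and $\bar\eta^L=0$.

Equation (16) now reads $d_\ell(u_1)\phi(u_0)G_{01}^{\ell+1}=0$, for every $\ell<L$ and every regular pair with linearly independent inputs. By Lemma 6 and continuity, some such pair has $G^{\ell+1}_{01}\ne0$. Hence $d_\ell=0$ in every layer. This proves (E4) and completes the proof of Theorem 1. ∎
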